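\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\define}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\W{\mathbf{W}} \def\I{\mathbf{I}} \def\F{\mathbf{F}} \def\f{\mathbf{f}}
\def\x{\mathbf{x}} \def\g{\mathbf{g}} \def\q{\mathbf{q}} \def\m{\mathbf{m}}
\def\bv{\mathbf{v}} \def\bt{\mathbf{t}} \def\br{\mathbf{r}}
\def\cF{\mathcal{F}} \def\cD{\mathcal{D}} \def\cE{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Last-Iterate Gradient-Tracking Bounds for Distributed Online Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
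Gradient tracking (GT) removes the bias that heterogeneous data cause in decentralized stochastic gradient descent. On smooth convex problems, its known guarantees concern an average over the iterations. They also contain a noise term of order $K^{-2/3}$ whose coefficient grows as the spectral gap of the network shrinks.

We prove a smaller bound that holds for the last iterate and loses no logarithmic factor. Only the stepsize schedule is changed. The noise enters through a resolvent trace of the weight matrix, and we show that this dependence is exact up to constants on every vertex-transitive network, for all unimodal schedules bounded by the inverse smoothness constant. On a ring of $n$ agents, the noise term $(n/K)^{2/3}$ becomes $K^{-3/5}$, which does not depend on $n$. There the lower bound holds without unimodality.
\end{abstract}

\section{Introduction}
We study a network of $n\ge2$ agents whose common goal is to solve
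\begin{equation}\label{problem}
\min_{x\in\real^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)\define\Ex[F_i(x;\xi_i)].
\end{equation}
Agent $i$ knows $f_i$ only through stochastic gradients, and it exchanges vectors only with its neighbors.

Decentralized stochastic gradient descent (DSGD) slows down when the functions $f_i$ differ. Gradient tracking \cite{xu15,next} corrects this by letting each agent estimate the average gradient. Let $w_{ij}\ge0$ be the weight that agent $i$ gives to agent $j$, which is zero if they are not neighbors. The adapt-then-combine form (ATC-GT) \cite{xu15} with stepsizes $\alpha_k$ reads
\begin{subequations}\label{gt}
\begin{align}
x_i^{k+1}&=\sum_j w_{ij}\,(x_j^k-\alpha_k g_j^k),\\
g_i^{k+1}&=\sum_j w_{ij}\big(g_j^k+\nabla F_j(x_j^{k+1};\xi_j^{k+1})-\nabla F_j(x_j^k;\xi_j^k)\big).
\end{align}
\end{subequations}
All agents start from one point $x^0$, with $g_i^0=\nabla F_i(x^0;\xi_i^0)$.

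Let $\lambda$ be the mixing rate, $p=1-\lambda$ the spectral gap, $L$ the smoothness constant and $\sigma^2$ the noise variance. For a minimizer $x^\star$, put $R=\|x^0-x^\star\|$ and $\varsigma_\star^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$. Alghunaim and Yuan \cite[Theorem 1]{ay} showed that, with a suitable constant stepsize, the error of \eqref{gt} \emph{averaged over $K$ iterations} is at most of order
\begin{equation}\label{old}
\frac{\sigma R}{\sqrt{nK}}+\Big(\frac{\lambda^4L\sigma^2R^4}{pK^2}\Big)^{1/3}+\frac{LR^2+\varsigma_\star^2/L}{pK}.
\end{equation}
(We write the last term as in their Table 1.) The second term is the price of noise combined with imperfect averaging. This paper determines that price, and shows that it is attained by the last iterate.

\subsection{Related works}
Stochastic GT was analyzed in \cite{pu}, and its dependence on $p$ was improved in \cite{kls,unified,ay}. Two recent works replace $1/p$ in the noise term by an average over the spectrum: Takezawa, Koloskova and Stich \cite{tks} for DSGD, and Alghunaim, Cai and Sayed \cite{acs} for a close variant of \eqref{gt} on strongly convex problems. The latter also treats nonsymmetric weights and gives constant-stepsize lower bounds on particular networks. Such an average still grows linearly with $n$ on a ring. The quantity that we obtain is never larger in order, and it is close to the reciprocal of the ``effective number of neighbors'' that Vogels, Hendrikx and Jaggi \cite{vhj} introduced for DSGD. Without noise, ATC-GT is known to tolerate stepsizes of order $1/L$ for suitable weights \cite{arys,xtss}, and exact linear rates for a prescribed gap are given in \cite{tcx}.

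Last-iterate bounds for a single agent go back to \cite{sz}. Linearly decaying stepsizes remove their logarithmic factor \cite{zg,dcmm,lz}, and our analysis builds on that idea. Over networks, last-iterate bounds are known for the projected stochastic subgradient method \cite{wu}. We are not aware of one for stochastic GT without strong convexity or a similar growth condition. Accelerated methods \cite{kak,sy} have better complexity than \eqref{gt}, but they are different algorithms. Like \cite{ay}, we study the plain recursion.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\caption{Iterations to reach accuracy $\epsilon$, up to constants, when $L$, $R$, $\sigma$ (and $\mu$ in the strongly convex case, SC) are of order one. Here $\tau=\frac1n\sum_{i\ge2}\lambda_i^4/(1-\lambda_i)\le\lambda^4/p$ and $\ell_\epsilon=\log((2+\varsigma_\star^2)/\epsilon)$.}\label{table}
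\begin{tabular}{llll}\toprule
Setting & Reference & Iterations & Remark\\\midrule
Convex & \cite{ay} & $\frac1{n\epsilon^2}+\frac1{\sqrt p\,\epsilon^{3/2}}+\frac{1+\varsigma_\star^2}{p\epsilon}$ & time average\\
& Theorem \ref{thm:cvx} & $\frac1{n\epsilon^2}+\frac{\sqrt\tau}{\epsilon^{3/2}}+\frac1\epsilon+\frac1{p\sqrt\epsilon}+\frac{\ell_\epsilon}p$ & last iterate\\\midrule
Convex, ring & \cite{ay} & $\frac1{n\epsilon^2}+\frac n{\epsilon^{3/2}}+\frac{n^2(1+\varsigma_\star^2)}{\epsilon}$ & time average\\
& Theorem \ref{thm:cvx} & $\frac1{n\epsilon^2}+\frac1{\epsilon^{5/3}}+\frac{n^2}{\sqrt\epsilon}+n^2\ell_\epsilon$ & last iterate\\
& Theorem \ref{thm:lower} & $\frac1{n\epsilon^2}+\frac1{\epsilon^{5/3}}$ & lower bound, all $\alpha_k\in[0,1/L]$\\\midrule
SC & \cite{ay} & $\frac1{n\epsilon}+\frac1{\sqrt{p\epsilon}}+\frac{\ell_\epsilon}p$ & up to logarithms\\
& Theorem \ref{thm:sc} & $\frac1{n\epsilon}+\sqrt{\frac\tau\epsilon}+\frac{\ell_\epsilon}p$ & no hidden logarithms\\\bottomrule
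\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We bound the last iterate of ATC-GT on convex problems. Under the assumptions of \cite{ay}, the bound is never larger than \eqref{old} in order, and its noise term is a resolvent trace of the weight matrix. A strongly convex bound follows by restarting the schedule. See Table \ref{table}.
\item We prove a matching lower bound for the noise term on every vertex-transitive network. A single instance defeats all unimodal schedules in $[0,1/L]$ and all averages of the iterates. On the ring we can drop unimodality, so the exponent $5/3$ in Table \ref{table} cannot be improved by tuning stepsizes in this range.
\end{itemize}

\section{ATC-GT and Main Assumptions}
\subsection{GT in network notation}
Bold letters denote vectors in $\real^{dn}$ with one block per agent. Thus $\x^k$, $\g^k$, $\nabla\f(\x^k)$ and $\nabla\F(\x^k)$ have blocks $x_i^k$, $g_i^k$, $\nabla f_i(x_i^k)$ and $\nabla F_i(x_i^k;\xi_i^k)$. Put $W=[w_{ij}]$, $\W=W\otimes I_d$, $\bar x^k=\frac1n\sum_ix_i^k$ and $\x^\star=\one\otimes x^\star$. Then \eqref{gt} becomes
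\begin{equation}\label{gtnet}
\x^{k+1}=\W(\x^k-\alpha_k\g^k),\qquad \g^{k+1}=\W\big(\g^k+\nabla\F(\x^{k+1})-\nabla\F(\x^k)\big).
\end{equation}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

\subsection{Assumptions}
\begin{assumption}[Weight matrix]\label{as:W}
$W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. We set $\lambda=\lambda_2$ and $p=1-\lambda$.
\end{assumption}
\begin{assumption}[Objective function]\label{as:f}
Each $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ attains its minimum $f^\star$ at $x^\star$.
\end{assumption}
\begin{assumption}[Gradient noise]\label{as:v}
Let $\cF^k$ be generated by the samples drawn before iteration $k$. Given $\cF^k$, the blocks $v_i^k$ of $\bv^k\define\nabla\F(\x^k)-\nabla\f(\x^k)$ are independent, have mean zero, and satisfy $\Ex[\|v_i^k\|^2\mid\cF^k]\le\sigma^2$.
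\end{assumption}
Under these assumptions all iterates are square integrable. The network will enter the noise term through
\begin{equation}\label{H}
H(s)\define\frac1n\sum_{i=1}^n\lambda_i^4\,\frac{s}{s+1-\lambda_i},\qquad s>0.
\end{equation}
The function $H$ is nondecreasing, and $H(s)/s$ is nonincreasing. Moreover,
\begin{equation}\label{Htau}
\frac1n\le H(s)\le\min\Big\{1,\frac1n+\tau s\Big\},\qquad\tau\define\frac1n\sum_{i=2}^n\frac{\lambda_i^4}{1-\lambda_i}\le\frac{\lambda^4}p .
\end{equation}

\section{Error Recursion}
We first express the tracker through a running average of past gradients. Let $\tilde\x^k\define\x^k-\x^\star$, $\q^k\define\nabla\f(\x^k)-\nabla\f(\x^\star)$ and, for $k\ge1$,
\[
\bt^k\define\nabla\F(\x^{k-1})-\g^{k-1}-\nabla\f(\x^\star).
\]
\begin{lemma}[Equivalent GT form]\label{lem:form}
The vector $\bt^k$ is $\cF^k$-measurable, its blocks sum to zero, and $\bt^1=-\nabla\f(\x^\star)$. For $k\ge1$,
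\begin{equation}\label{rec}
\tilde\x^{k+1}=\W\tilde\x^k-\alpha_k\W^2(\q^k+\bv^k-\bt^k),\qquad \bt^{k+1}=\W\bt^k+(\I-\W)(\q^k+\bv^k).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{gtnet}, $\g^k=\W(\q^k+\bv^k-\bt^k)$. By definition, $\bt^{k+1}=\q^k+\bv^k-\g^k$. These identities give \eqref{rec}. The block sum of $\bt^1$ is $-n\nabla f(x^\star)=0$, and \eqref{rec} preserves it.
\end{proof}

The rest of this section uses only \eqref{rec}. It applies to any square-integrable, $\cF^1$-measurable state $(\x^1,\bt^1)$ in which the blocks of $\bt^1$ sum to zero.

Given $\delta\in(0,1/100]$, call positive stepsizes $\alpha_1,\dots,\alpha_K$ \emph{regular} if
\begin{equation}\label{regular}
\max_k\alpha_k\le\frac{\delta^2}L,\qquad\max\{\alpha_1,\alpha_K\}\le\frac{\delta^2p}L,\qquad|\alpha_{k+1}-\alpha_k|\le\delta^2p\,\min\Big\{\alpha_k,\frac pL\Big\}\quad(k<K).
\end{equation}
A regular schedule starts and ends small, but may reach order $1/L$ in between. The value $\alpha_K$ does not affect $\x^K$ and serves only the analysis. Define
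\[
A_k\define\frac1{2L}+\sum_{j=k}^{K-1}\alpha_j,\qquad\gamma_k\define\frac{\alpha_k}{A_k},\qquad S\define\alpha_K+\sum_{k=1}^{K-1}\alpha_k\gamma_k,\qquad s\define L\max_k\alpha_k .
\]
We compare each gradient with a weighted average of the \emph{later} ones:
\begin{equation}\label{tail}
\m^K\define\q^K,\qquad\m^k\define(1-\gamma_k)\m^{k+1}+\gamma_k\q^k,\qquad\br^k\define\q^k-\m^{k+1}\qquad(1\le k<K).
\end{equation}
Finally, let
\[
\Phi(\tilde\x)\define\sum_{i=1}^n\big[f_i(x^\star+\tilde x_i)-f_i(x^\star)-\ip{\nabla f_i(x^\star)}{\tilde x_i}\big].
\]
This function is convex and $L$-smooth, with minimum $\Phi(0)=0$. Hence $\|\nabla\Phi\|^2\le2L\Phi$. Also, $\nabla\Phi(\tilde\x^k)=\q^k$.

\begin{lemma}[Last-iterate inequality]\label{lem:tail}
On every sample path,
\begin{equation}\label{tailineq}
\Phi(\tilde\x^K)+\frac1{2L}\Big(\|\m^1\|^2+\sum_{k<K}\gamma_k\|\br^k\|^2\Big)\le\ip{\q^K}{\tilde\x^K}+\sum_{k<K}\gamma_k\ip{\br^k}{\tilde\x^k}.
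\end{equation}
\end{lemma}
\begin{proof}
The convex conjugate $\Phi^*$ is $(1/L)$-strongly convex, and $\tilde\x^k\in\partial\Phi^*(\q^k)$. It is finite at each $\q^k$, and hence at each $\m^k$. Convexity and then strong convexity give
\[
\Phi^*(\m^k)-\Phi^*(\m^{k+1})\le\gamma_k\big(\Phi^*(\q^k)-\Phi^*(\m^{k+1})\big)\le\gamma_k\Big(\ip{\br^k}{\tilde\x^k}-\frac{\|\br^k\|^2}{2L}\Big).
\]
Sum over $k<K$, and use $\Phi^*(\m^K)=\ip{\q^K}{\tilde\x^K}-\Phi(\tilde\x^K)$ and $\Phi^*(\m^1)\ge\|\m^1\|^2/(2L)$.
\end{proof}

\begin{remark}[Analysis approach]
Lemma \ref{lem:tail} is a dual form of the tail-averaging arguments in \cite{zg,dcmm}, with the terms that smoothness provides kept on the left. Those terms pay for the disagreement between agents. A consensus error bound that uses contraction alone requires $\alpha_k\lesssim p/L$. To pass this limit we also use that the disagreement dynamics are nonexpansive in primal-dual coordinates, in the spirit of \cite{arys,xtss}.
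\end{remark}

Let $u_1=\one/\sqrt n,u_2,\dots,u_n$ be orthonormal eigenvectors of $W$, and write $\mathbf z_{[i]}\define(u_i^{\mathsf T}\otimes I_d)\mathbf z$. Both sums in \eqref{tailineq} split over these modes. Define
\begin{gather*}
J_i\define\Ex\Big[\ip{\q^K_{[i]}}{\tilde\x^K_{[i]}}+\sum_{k<K}\gamma_k\ip{\br^k_{[i]}}{\tilde\x^k_{[i]}}\Big],\qquad N_i\define\Ex\Big[\|\m^1_{[i]}\|^2+\sum_{k<K}\gamma_k\|\br^k_{[i]}\|^2\Big],\qquad Q_i\define\Ex\|\q^K_{[i]}\|^2,\\
D_1^k\define\Ex\|\tilde\x^k_{[1]}\|^2,\qquad D_i^k\define\Ex\Big[\|\tilde\x^k_{[i]}\|^2+\frac{\alpha_k^2\lambda_i^4}{(1-\lambda_i)^2}\|\bt^k_{[i]}\|^2\Big]\quad(i\ge2),\qquad\cD_k\define\frac1n\sum_{i=2}^nD_i^k .
\end{gather*}
Note that $\cD_k\ge\frac1n\Ex\|\x^k-\one\otimes\bar x^k\|^2$.

\begin{lemma}[Modal inequalities]\label{lem:modal}
There are absolute constants $\delta\in(0,1/100]$ and $C$ such that, under Assumptions \ref{as:W}--\ref{as:v}, every regular schedule satisfies
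\begin{align}
J_1&\le\frac{3(N_1+Q_1)}{8L}+C\Big(\frac{D_1^1}{A_1}+\sigma^2S\Big),\label{modal1}\\
J_i+LD_i^K&\le\frac{3(N_i+Q_i)}{8L}+C\Big(\frac{D_i^1}{A_1}+\sigma^2S\,\frac{\lambda_i^4s}{s+1-\lambda_i}\Big),\qquad i\ge2.\label{modal2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:modal}.
\end{proof}
From now on $\delta$ has this value.

\begin{lemma}[Bound for regular schedules]\label{lem:phase}
There is an absolute constant $C_0\ge1$ such that, under Assumptions \ref{as:W}--\ref{as:v}, every regular schedule satisfies
\begin{equation}\label{phase}
\Ex f(\bar x^K)-f^\star+L\cD_K\le C_0\Big(\frac{\Ex\|\bar x^1-x^\star\|^2+\cD_1}{A_1}+\sigma^2S\,H(s)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lem:tail} gives $\Ex\Phi(\tilde\x^K)+\sum_iN_i/(2L)\le\sum_iJ_i$. Insert \eqref{modal1} and \eqref{modal2}, and use $\sum_iQ_i\le2L\Ex\Phi(\tilde\x^K)$. The terms $N_i$ are absorbed, and we obtain
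\[
\tfrac14\Ex\Phi(\tilde\x^K)+nL\cD_K\le Cn\Big(\frac{\Ex\|\bar x^1-x^\star\|^2+\cD_1}{A_1}+\sigma^2SH(s)\Big).
\]
By smoothness and $\|\nabla\Phi\|^2\le2L\Phi$,
\[
n\big(f(\bar x^K)-f^\star\big)=\Phi(\one\otimes\bar x^K-\x^\star)\le2\Phi(\tilde\x^K)+L\|\x^K-\one\otimes\bar x^K\|^2 .
\]
The two displays imply \eqref{phase}.
\end{proof}

\section{Convergence Results}
We state two upper bounds and a lower bound, and then compare them with earlier results. For a function $h\ge0$, let
\[
\Psi_K(h)\define\inf_{0<\alpha\le1/L}\Big\{\frac{R^2}{\alpha K}+\alpha\sigma^2h(\alpha L)\Big\}.
\]
A schedule is \emph{unimodal} if it is nondecreasing up to some index and nonincreasing afterwards. This includes constant, decreasing and warm-up-then-decay schedules.

\begin{theorem}[Convex case]\label{thm:cvx}
Let Assumptions \ref{as:W}--\ref{as:v} hold. For every $K\ge1$ there is a unimodal schedule in $[0,1/L]$, given in \eqref{schedule}, for which
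\begin{equation}\label{main}
\Ex f(\bar x^K)-f^\star+\frac Ln\Ex\|\x^K-\one\otimes\bar x^K\|^2\lesssim\Psi_K(H)+\frac{LR^2}{(1+pK)^2}+\frac{\varsigma_\star^2}Le^{-cpK},
\end{equation}
where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cvx}.
\end{proof}
By smoothness, the left side of \eqref{main} also bounds the mean local error $\frac1n\sum_i\Ex f(x_i^K)-f^\star$.

\begin{theorem}[Strongly convex case]\label{thm:sc}
Let Assumptions \ref{as:W}--\ref{as:v} hold, and let $f$ be $\mu$-strongly convex with $\kappa\define L/\mu$. Put $\Delta\define LR^2+\varsigma_\star^2/L$. For $0<\epsilon\le\Delta/2$, let $a(\epsilon)$ be the largest $\alpha\in(0,1/L]$ with $\alpha\sigma^2H(\alpha L)\le\epsilon$. Then there is a schedule for which the left side of \eqref{main} is at most $\epsilon$ after
\begin{equation}\label{sc}
K\lesssim\frac1{\mu\,a(\epsilon)}+\Big(\kappa+\frac{\sqrt\kappa}p\Big)\log\frac\Delta\epsilon
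\end{equation}
iterations.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sc}.
\end{proof}

For the lower bound we assume that every power of $W$ has a constant diagonal. This holds if $W$ is invariant under a transitive group of permutations of the agents, as with the usual weights on rings, tori and hypercubes. Let
\[
H_0(s)\define\frac1n\sum_{i:\,1-\lambda_i\le s}\lambda_i^4\ \le\ 2H(s).
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $W$ satisfy Assumption \ref{as:W}, and let all its powers have constant diagonals. Fix $L,R>0$, $\sigma\ge0$ and $K\ge1$. Consider either of the following cases:
\begin{enumerate}
\item[(a)] $h=H$, and $\mathcal S$ is the set of unimodal schedules in $[0,1/L]$;
\item[(b)] $h=H_0$, and $\mathcal S$ is the set of all schedules in $[0,1/L]$.
\end{enumerate}
There is an instance with $f_1=\dots=f_n$ and $\|x^0-x^\star\|=R$ that satisfies Assumptions \ref{as:f} and \ref{as:v} and has the following property. With probability at least $1/2$, for all schedules in $\mathcal S$ simultaneously, every point $\hat x$ in the convex hull of $\{x_i^k:1\le i\le n,\ 0\le k\le K\}$ obeys
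\[
f(\hat x)-f^\star\ge10^{-4}\min\{\Psi_K(h),LR^2\}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{remark}[Comparison with earlier GT rates]
By \eqref{Htau},
\[
\Psi_K(H)\lesssim\frac{\sigma R}{\sqrt{nK}}+\Big(\frac{\tau L\sigma^2R^4}{K^2}\Big)^{1/3}+\frac{LR^2}K,\qquad\frac1{\mu\,a(\epsilon)}\lesssim\kappa+\frac{\sigma^2}{\mu n\epsilon}+\frac\sigma\mu\sqrt{\frac{\tau L}\epsilon}.
\]
Since $\tau\le\lambda^4/p$, the bound \eqref{main} is at most a constant times \eqref{old} for every $W$ and every $K$. Likewise, \eqref{sc} improves on \cite[Theorem 2]{ay} and has no logarithm in its noise terms. The quantity $\tau$ is a spectral average of the kind found in \cite{tks,acs}. It charges the $i$-th mode about $\alpha L/(1-\lambda_i)$, whereas $H$ caps this charge at one. A slowly mixing mode therefore never costs more than the network average itself.
\end{remark}

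\begin{remark}[Constant stepsizes]
A constant stepsize $\alpha\le\delta^2p/L$ for $k\ge1$ is regular. It has $A_1\ge\alpha K$ and $S\le\alpha(1+\log(1+2\alpha LK))$. Lemma \ref{lem:phase} thus covers the last iterate of constant-stepsize GT as well, with one logarithmic factor in the noise term.
\end{remark}

\begin{remark}[Extent of the optimality claim]
Suppose $\Psi_K(H)\le LR^2$ and the last two terms of \eqref{main} are at most of order $\Psi_K(H)$. The second condition holds, for example, if $K\ge p^{-2}$ and $\varsigma_\star\lesssim LR$. Then, on the networks of Theorem \ref{thm:lower}, the worst-case error of ATC-GT under the best unimodal schedule in $[0,1/L]$ is of order exactly $\Psi_K(H)$. We do not prove that the last two terms of \eqref{main}, or the bound \eqref{sc}, are optimal. The lower bound uses dimension $d=1+(nK)^2$, and the schedule in Theorem \ref{thm:cvx} depends on $K$.
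\end{remark}

\section{An Example: The Ring}
Take a ring of $n\ge3$ agents, with weight $1/2$ on the agent itself and $1/4$ on each neighbor. The eigenvalues are $\cos^2(\pi j/n)$ for $-n/2<j\le n/2$, so $p\asymp n^{-2}$ and $\tau\asymp n$. Let $0<s\le1$. Since $\sin^2(\pi j/n)\ge4j^2/n^2$,
\[
H(s)\le\frac1n+\frac2n\int_0^\infty\frac{s\,dt}{s+4t^2/n^2}=\frac1n+\frac\pi2\sqrt s .
\]
Conversely, each $j$ with $|j|\le n\sqrt s/4$ gives an eigenvalue of at least $\max\{1/2,1-s\}$. Hence $H(s)\asymp H_0(s)\asymp1/n+\sqrt s$, and
\begin{equation}\label{ring}
\Psi_K(H)\asymp\Psi_K(H_0)\asymp\frac{\sigma R}{\sqrt{nK}}+\Big(\frac{L\sigma^4R^6}{K^3}\Big)^{1/5}+\frac{LR^2}K .
\end{equation}

Now let $L=R=\sigma=1$ and $\varsigma_\star\lesssim1$. Theorems \ref{thm:cvx} and \ref{thm:lower}(b) show that, for $K\ge n^{20/7}$, the worst-case error under the best of \emph{all} schedules in $[0,1/L]$ is of order
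\[
(nK)^{-1/2}+K^{-3/5}.
\]
The second term dominates until $K\asymp n^5$. In this range it is smaller than both the term $(n/K)^{2/3}$ in \eqref{old} and the term $(n/K^2)^{1/3}$ that a spectral average gives. The centralized rate $(nK)^{-1/2}$ is reached after order $n^5$ iterations and no sooner, while \eqref{old} requires order $n^7$.

\appendices
\section{Modal Inequalities\\Proof of Lemma \ref{lem:modal}}\label{app:modal}
In this appendix no implied constant depends on $\delta$, and sums without limits run over $1\le k<K$. Fix a mode $i$, and put $\rho=\lambda_i$ and $b=1-\rho$. Write $x_k,t_k,q_k,v_k,m_k,r_k$ for the $i$-th components of $\tilde\x^k,\bt^k,\q^k,\bv^k,\m^k,\br^k$, and drop the index $i$ from $J,N,Q,D^k$.

The blocks of $\bv^k$ are conditionally independent and $\|u_i\|=1$. Hence $\Ex[v_k\mid\cF^k]=0$ and $\Ex\|v_k\|^2\le\sigma^2$. By \eqref{tail},
\begin{equation}\label{mid}
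m_k-m_{k+1}=\gamma_kr_k,\qquad q_k-m_k=(1-\gamma_k)r_k .
\end{equation}
The vectors $m_k$ and $r_k$ depend on future samples, so we never treat them as orthogonal to the noise.

\subsection*{Properties of regular schedules}
By \eqref{regular}, $\alpha_j^2-\alpha_{j+1}^2\le2\alpha_j|\alpha_j-\alpha_{j+1}|\le2\delta^2p^2\alpha_j/L$ and $\alpha_K^2\le2\delta^2p^2A_K/L$. Summing over $j\ge k$ gives $\alpha_k^2\le2\delta^2p^2A_k/L$. Put $\nu_k\define\min\{\alpha_k,\delta p/L\}$, so that $\nu_1=\alpha_1$ and $\nu_K=\alpha_K$. Using $A_k\ge1/(2L)$, we obtain
\begin{equation}\label{steps}
\gamma_k\le2\delta p,\qquad\alpha_k\gamma_k\le\frac{2\delta^2p^2}L,\qquad\alpha_k\gamma_k\le2p\nu_k,\qquad|\alpha_{k+1}-\alpha_k|\le p\nu_k .
\end{equation}
The ratios $\alpha_{k+1}/\alpha_k$ and $\nu_{k+1}/\nu_k$ lie in $[1-\delta^2p,1+\delta^2p]$, and $A_{k+1}=(1-\gamma_k)A_k$. Since $\delta\le1/100$, it follows that
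\begin{equation}\label{slow}
\text{each of }\alpha_k,\ \alpha_k^2,\ A_k,\ \gamma_k,\ \gamma_k\nu_k\text{ changes, up or down, by a factor of at most }1+p/8\text{ per step.}
\end{equation}

\subsection*{Proof of inequality \eqref{modal1}}
For $i=1$ we have $t_k=0$ and $x_{k+1}=x_k-\alpha_k\hat q_k$, where $\hat q_k\define q_k+v_k$. Summation by parts with \eqref{mid} gives
\[
J=\Ex\ip{m_1}{x_1}-\sum\alpha_k\Ex\ip{m_{k+1}}{\hat q_k}.
\]
Let $\hat v_k\define A_k^{-1}\sum_{j=k}^{K-1}\alpha_jv_j$ and $\hat m_k\define m_k+\hat v_k$. Since $\Ex[\hat v_k\mid\cF^k]=0$, we may replace $m$ by $\hat m$ in this formula for $J$. Moreover, $A_k\hat m_k=A_{k+1}\hat m_{k+1}+\alpha_k\hat q_k$. Square this identity, divide by $A_{k+1}$, and use $A_k^2/A_{k+1}\ge A_k+\alpha_k$ and $A_k\le2A_{k+1}$. We get
\[
-2\alpha_k\ip{\hat m_{k+1}}{\hat q_k}\le A_{k+1}\|\hat m_{k+1}\|^2-A_k\|\hat m_k\|^2-\alpha_k\|\hat m_k\|^2+2\alpha_k\gamma_k\|\hat q_k\|^2 .
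\]
Now sum over $k$. We have $2\ip{\hat m_1}{x_1}\le A_1\|\hat m_1\|^2+\|x_1\|^2/A_1$, $\hat m_K=q_K$ and $A_K=1/(2L)$. Therefore
\[
J\le\frac{D^1}{2A_1}+\frac Q{4L}+\sum\Big(\alpha_k\gamma_k\big(\Ex\|q_k\|^2+\sigma^2\big)-\frac{\alpha_k}2\Ex\|\hat m_k\|^2\Big).
\]
By \eqref{mid}, $\|q_k\|^2\le3(\|\hat m_k\|^2+\|\hat v_k\|^2+\|r_k\|^2)$. Since $3\gamma_k\le1/2$, the terms in $\hat m_k$ are absorbed. Next, $\alpha_k/A_k^2\le1/A_{k+1}-1/A_k$ implies
\[
\sum\alpha_k\Ex\|\hat v_k\|^2\le\sigma^2\sum_{j<K}\alpha_j^2\sum_{k\le j}\frac{\alpha_k}{A_k^2}\le\sigma^2\sum_{j<K}\frac{\alpha_j^2}{A_{j+1}}\le2\sigma^2S .
\]
With $\alpha_k\le\delta^2/L$ we conclude that
\[
J\le\frac{D^1}{2A_1}+\frac Q{4L}+\frac{3\delta^2N}L+2\sigma^2S,
\]
which implies \eqref{modal1}.

\subsection*{Proof of inequality \eqref{modal2}}
Now $b\ge p$, and \eqref{rec} reads
\begin{equation}\label{moderec}
x_{k+1}=\rho x_k-\alpha_k\rho^2(q_k+v_k-t_k),\qquad t_{k+1}=\rho t_k+b(q_k+v_k).
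\end{equation}
We abbreviate
\[
\Xi\define\frac{D^1}{A_1}+\sigma^2S\,\frac{\rho^4s}{s+b},\qquad\omega_k\define\frac{\gamma_k\nu_k}b\le\frac{\delta\gamma_k}L .
\]

\emph{Step 1: response to the noise and the initial state.}
Let $(e_k,o_k)$ solve \eqref{moderec} with $q_k$ replaced by zero and $(e_1,o_1)=(x_1,t_1)$. This pair is $\cF^k$-measurable, so Jensen's inequality gives
\[
\Ex\|e_{k+1}\|^2\le\rho\Ex\|e_k\|^2+\frac{\alpha_k^2\rho^4}b\Ex\|o_k\|^2+\alpha_k^2\rho^4\sigma^2,\qquad\Ex\|o_{k+1}\|^2\le\rho\Ex\|o_k\|^2+b^2\sigma^2 .
\]
Put $U_k\define\Ex\|e_k\|^2+4\alpha_k^2\rho^4b^{-2}\Ex\|o_k\|^2$. Then $U_1\le4D^1$ and, by \eqref{slow},
\[
U_{k+1}\le(1-b/2)U_k+6\alpha_k^2\rho^4\sigma^2 .
\]
Unroll this recursion, using \eqref{slow} and $(1-b/2)(1+b/8)\le1-b/4$:
\[
\frac{U_k}{A_k}\lesssim(1-b/4)^{k-1}\frac{D^1}{A_1}+\frac{\rho^4\sigma^2\alpha_k\gamma_k}b .
\]
At $k=K$ we have $\gamma_K/b=2L\alpha_K/b\le2\min\{1,s/b\}\le4s/(s+b)$. Taking $k=K$, and separately summing over $k$, we obtain
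\begin{equation}\label{U}
LU_K\lesssim\Xi,\qquad b\sum_{k\le K}\frac{U_k}{A_k}\lesssim\frac{D^1}{A_1}+\rho^4\sigma^2S .
\end{equation}

\emph{Step 2: response to the gradients.}
Put $\theta_k\define t_k-m_k$, $x_k'\define x_k-e_k$ and $\theta_k'\define\theta_k-o_k$. By \eqref{mid}, the pair $(x_k,\theta_k)$ satisfies
\begin{equation}\label{centered}
x_{k+1}=\rho x_k-\alpha_k\rho^2(\zeta_k-\theta_k),\qquad\theta_{k+1}=\rho\theta_k+b\zeta_k+\gamma_kr_k,
\end{equation}
with $\zeta_k\define(1-\gamma_k)r_k+v_k$. The pair $(x'_k,\theta'_k)$ satisfies the same equations with $\zeta'_k\define(1-\gamma_k)r_k$, and it starts at $(0,-m_1)$.

Let $Z_k\define b\|x_k'\|/\alpha_k+4\|\theta_k'\|$. From $\gamma_k\le b$ and \eqref{slow},
\[
\|\theta'_{k+1}\|\le(1-b)\|\theta'_k\|+2b\|r_k\|,\qquad\frac{b\|x'_{k+1}\|}{\alpha_{k+1}}\le\Big(1-\frac b2\Big)\frac{b\|x'_k\|}{\alpha_k}+2b\big(\|r_k\|+\|\theta'_k\|\big).
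\]
Thus $Z_{k+1}\le(1-b/2)Z_k+10b\|r_k\|$. Jensen's inequality and \eqref{slow} yield
\[
\omega_{k+1}Z_{k+1}^2\le(1-b/4)\,\omega_kZ_k^2+225\,b\,\omega_k\|r_k\|^2 .
\]
Sum over $k$ and divide by $b$. Here $Z_1=4\|m_1\|$, $\omega_1/b=\alpha_1\gamma_1/b^2\le2\delta^2/L$ and $\omega_K/b=2L\alpha_K^2/b^2$. We arrive at
\begin{equation}\label{Z}
\Ex\Big[\frac{\omega_1Z_1^2}b+\frac{L\alpha_K^2Z_K^2}{b^2}+\sum_{k\le K}\omega_kZ_k^2\Big]\lesssim\frac{\delta N}L .
\end{equation}

\emph{Step 3: an energy inequality.}
This step is pathwise, and it applies to either solution of \eqref{centered}. We write it without primes. Define
\[
y_k\define x_k+\frac{\alpha_k\rho}b\theta_k,\qquad V_k\define\|x_k\|^2+\|y_k\|^2,\qquad Y_k\define\frac{b\|x_k\|}{\alpha_k}+4\|\theta_k\| .
\]
Then $\|x_k\|$ and $\|y_k\|$ are at most $\alpha_kY_k/b$. Let $y_k^+\define x_{k+1}+\alpha_k\rho(\rho\theta_k+b\zeta_k)/b$. Substituting $\alpha_k\rho\theta_k=b(y_k-x_k)$ into \eqref{centered} gives
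\[
\begin{bmatrix}x_{k+1}\\y_k^+\end{bmatrix}=(1-b)\begin{bmatrix}1-b&b\\-b&1+b\end{bmatrix}\begin{bmatrix}x_k-\alpha_k\zeta_k\\y_k\end{bmatrix}.
\]
The $2\times2$ matrix has determinant $1$ and squared Frobenius norm $2+4b^2$. Its operator norm is therefore $b+\sqrt{1+b^2}\le1+b+b^2$. Since $(1-b)(1+b+b^2)\le1$,
\[
\|x_{k+1}\|^2+\|y_k^+\|^2\le\|x_k-\alpha_k\zeta_k\|^2+\|y_k\|^2 .
\]
Furthermore,
\[
y_{k+1}-y_k^+=\frac\rho b\big((\alpha_{k+1}-\alpha_k)\theta_{k+1}+\alpha_k\gamma_kr_k\big),
\]
which has norm at most $2\nu_k(Y_{k+1}+\|r_k\|)$ by \eqref{steps}. Using $\|y_{k+1}\|^2-\|y_k^+\|^2\le2\ip{y_{k+1}}{y_{k+1}-y_k^+}$, we find
\[
2\alpha_k\ip{x_k}{\zeta_k}\le V_k-V_{k+1}+\alpha_k^2\|\zeta_k\|^2+\frac{4\nu_k\alpha_{k+1}}bY_{k+1}\big(Y_{k+1}+\|r_k\|\big).
\]
Divide by $A_k$. By \eqref{slow}, the last term becomes at most a constant times $\omega_{k+1}Y_{k+1}^2+\omega_k\|r_k\|^2$. To telescope the first two terms, write $1/A_k=(1-\gamma_k)/A_{k+1}$. By \eqref{steps} and \eqref{slow}, the remainder satisfies
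\[
\frac{\gamma_kV_{k+1}}{A_{k+1}}\le\frac{2\gamma_k\alpha_{k+1}\gamma_{k+1}}{b^2}Y_{k+1}^2\lesssim\omega_{k+1}Y_{k+1}^2 .
\]
Also $V_1/A_1\le2\omega_1Y_1^2/b$ and $\gamma_k^2|\ip{x_k}{r_k}|\le2\omega_kY_k\|r_k\|$. Summing over $k$ therefore gives
\begin{equation}\label{energy}
\sum\gamma_k\ip{x_k}{\zeta_k+\gamma_kr_k}\lesssim\frac{\omega_1Y_1^2}b+\sum_{k\le K}\omega_kY_k^2+\sum\omega_k\|r_k\|^2+\sum\alpha_k\gamma_k\|\zeta_k\|^2 .
\end{equation}

\emph{Step 4: fast and slow modes.}
We claim that
\begin{equation}\label{cross}
\sum\gamma_k\Ex\ip{x_k}{r_k}\le\Big(\frac14+C\delta\Big)\frac NL+C\,\Xi .
\end{equation}

Suppose first that $b>s$. Apply \eqref{energy} to the primed pair, for which $Y_k=Z_k$, $\zeta'_k+\gamma_kr_k=r_k$ and $\|\zeta_k'\|\le\|r_k\|$. By \eqref{Z}, $\sum\gamma_k\Ex\ip{x_k'}{r_k}\lesssim\delta N/L$. For the other part of $x_k$, Young's inequality gives
\[
\sum\gamma_k\Ex\ip{e_k}{r_k}\le\frac N{4L}+L\sum\gamma_kU_k\le\frac N{4L}+s\sum\frac{U_k}{A_k}.
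\]
The last term is at most $C\Xi$, by \eqref{U} and $s/b\le\min\{1,2s/(s+b)\}$. This proves \eqref{cross} when $b>s$.

Suppose next that $b\le s$. Then $b\le\delta^2$, so $\rho^4\ge1/2$ and $\sigma^2S\le4\Xi$. Apply \eqref{energy} to the unprimed pair. Here $\zeta_k+\gamma_kr_k=r_k+v_k$, and $\Ex\ip{x_k}{v_k}=0$ because $x_k$ is $\cF^k$-measurable. So the expected left side of \eqref{energy} is the sum in \eqref{cross}. On the right side,
\[
\Ex\|\zeta_k\|^2\le2\Ex\|r_k\|^2+2\sigma^2,\qquad\Ex Y_k^2\lesssim\Ex Z_k^2+\frac{b^2U_k}{\alpha_k^2},\qquad\omega_k\frac{b^2U_k}{\alpha_k^2}\le\frac{bU_k}{A_k}.
\]
By \eqref{U}, \eqref{Z} and $U_1\le4D^1$, its expectation is at most $C(\delta N/L+\Xi)$. This proves \eqref{cross} when $b\le s$.

Finally, $x_K=x_K'+e_K$ and $t_K=\theta_K'+o_K+q_K$. By \eqref{U}, \eqref{Z} and $\alpha_K\le\delta^2b/L$,
\[
LD^K\lesssim\frac{L\alpha_K^2}{b^2}\big(\Ex Z_K^2+Q\big)+LU_K\lesssim\frac{\delta(N+Q)}L+\Xi .
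\]
Combining this with \eqref{cross} and $\Ex\ip{q_K}{x_K}\le Q/(4L)+LD^K$ gives
\[
J+LD^K\le\Big(\frac14+C\delta\Big)\frac{N+Q}L+C\,\Xi,
\]
where $C$ does not depend on $\delta$. Choosing $\delta=\min\{1/100,1/(8C)\}$ proves \eqref{modal2}.

\section{Proof of Theorem \ref{thm:cvx}}\label{app:cvx}
Let $\alpha\in(0,1/L]$ attain $\Psi_K(H)$, and set
\[
T\define\frac1{\delta^2p},\qquad k_0\define\lceil K/2\rceil,\qquad\beta\define\min\Big\{\frac1{LT^2},\frac{\delta^2\alpha}{T+K}\Big\}.
\]
We use $\alpha_0=0$ and
\begin{equation}\label{schedule}
\alpha_k=\begin{cases}\beta T(1+1/T)^{k-k_0},&1\le k\le k_0,\\ \beta\big(T+\min\{k-k_0,K-k\}\big),&k_0\le k\le K.\end{cases}
\end{equation}
This schedule is unimodal. It is also regular, because
\[
\alpha_1,\alpha_K\le\beta T\le\frac{\delta^2p}L,\qquad\alpha_k\le\delta^2\alpha,\qquad|\alpha_{k+1}-\alpha_k|\le\min\Big\{\beta,\frac{\alpha_k}T\Big\}\quad(1\le k<K),
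\]
and $\beta\le\delta^4p^2/L$. We bound the three terms of \eqref{phase} in turn.

\emph{Noise.} The increments are at most $\beta$, and $\alpha_K^2=\beta^2T^2\le2\beta A_K$. Hence
\begin{equation}\label{slope}
\alpha_k^2\le\alpha_K^2+2\beta(A_k-A_K)\le2\beta A_k,\qquad S\le\beta\big(T+2(K-1)\big).
\end{equation}
Thus $S\le2\alpha$ and $s\le\alpha L$, which gives $\sigma^2SH(s)\le2\alpha\sigma^2H(\alpha L)$.

\emph{Initial distance.} Since $\alpha_0=0$, we have $\x^1=\one\otimes x^0$. For every integer $\ell\ge1$,
\begin{equation}\label{area}
\sum_{j=0}^{\ell-1}\beta\big(T+\min\{j,\ell-j\}\big)\ge\frac{\beta\ell^2}4 .
\end{equation}
If $K\ge T$, apply this with $\ell=\lfloor K/2\rfloor$. It gives
\[
\frac{R^2}{A_1}\lesssim\frac{R^2}{\beta K^2}\lesssim\frac{R^2}{\alpha K}+\frac{LR^2}{(1+pK)^2}.
\]
If $K<T$, then $pK\le\delta^{-2}$, and so $R^2/A_1\le2LR^2\lesssim LR^2/(1+pK)^2$.

\emph{Heterogeneity.} Since $\bt^1=-\nabla\f(\x^\star)$ and $\x^1$ has equal blocks, $\cD_1\le\alpha_1^2\varsigma_\star^2/p^2$. Using $1+1/T\ge e^{1/(2T)}$ and $2(k_0-1)\ge K-2$, we get
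\[
\frac{\cD_1}{A_1}\le2L\cdot\frac{\varsigma_\star^2}{L^2}(1+1/T)^{-2(k_0-1)}\lesssim\frac{\varsigma_\star^2}Le^{-K/(2T)} .
\]
Lemma \ref{lem:phase} now gives \eqref{main} with $c=\delta^2/2$.

\section{Proof of Theorem \ref{thm:sc}}\label{app:sc}
We use the standard restart argument (see, e.g., \cite{gl}). Only the schedule restarts; the variables of \eqref{gt} are never reset. Let $\varphi(\alpha)\define\alpha\sigma^2H(\alpha L)$. The monotonicity properties of $H$ imply
\begin{equation}\label{phi}
t^2\varphi(\alpha)\le\varphi(t\alpha)\le t\varphi(\alpha),\qquad0<t\le1 .
\end{equation}
Put $M\define\lceil\log_2(\Delta/\epsilon)\rceil$ and $T\define1/(\delta^2p)$. For $1\le j\le M$, let
\[
\epsilon_j\define2^{M-j}\epsilon,\qquad\ell_j\define\Big\lceil C_1\Big(\frac1{\mu\,a(\epsilon_j)}+\frac{\sqrt\kappa}p\Big)\Big\rceil,\qquad\beta_j\define\frac{32C_0}{\mu\ell_j^2}.
\]
Choose the absolute constant $C_1$ large enough that
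\[
\ell_j\ge T,\qquad\beta_j\le\frac1{LT^2},\qquad3\beta_j\ell_j\le\min\Big\{\delta^2,\frac1{2C_0}\Big\}\,a(\epsilon_j).
\]
After an initial step with $\alpha_0=0$, phase $j$ runs $\ell_j$ iterations. In local indices its schedule is
\[
\alpha_k=\beta_j\big(T+\min\{k-1,\ell_j+1-k\}\big),\qquad1\le k\le\ell_j+1,
\]
where the last value is not executed. This schedule is regular. As in \eqref{slope} and \eqref{area}, both $S$ and $\max_k\alpha_k$ are at most $3\beta_j\ell_j$, and $A_1\ge\beta_j\ell_j^2/4$.

Let $\cE_j$ be the left side of \eqref{phase} at the end of phase $j$, and put $\cE_0\define\Delta$. Since $\beta_j$ is nonincreasing, the value of $\cD$ at the start of a phase is at most its value at the end of the previous one. At the start of the first phase, $f(x^0)-f^\star+L\cD_1\le\Delta$. By strong convexity, the numerator in \eqref{phase} for phase $j$ is therefore at most $2\cE_{j-1}/\mu$. Lemma \ref{lem:phase} and \eqref{phi} give
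\[
\cE_j\le\frac{8C_0\cE_{j-1}}{\mu\beta_j\ell_j^2}+C_0\varphi(3\beta_j\ell_j)\le\frac{\cE_{j-1}}4+\frac{\epsilon_j}2 .
\]
Since $\cE_0\le2\epsilon_1$, induction yields $\cE_j\le\epsilon_j$. In particular, $\cE_M\le\epsilon$.

It remains to count the iterations. If $a(\epsilon_j)<1/L$, then $\varphi(a(\epsilon_j))=\epsilon_j$, and \eqref{phi} gives $\epsilon\ge\varphi(a(\epsilon))\ge(a(\epsilon)/a(\epsilon_j))^2\epsilon_j$. In all cases, then,
\[
\frac1{a(\epsilon_j)}\le L+\frac{2^{-(M-j)/2}}{a(\epsilon)}.
\]
Summing $\ell_j$ over $j$ proves \eqref{sc}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In our instance, noise in the transverse directions creates a drift away from the minimizer. Noise-induced bias also underlies the lower bounds for local SGD in \cite{gym}, and drift toward flatter regions is studied in \cite{bgvv}.

\subsection*{The instance}
After rescaling, we may take $L=R=1$. Let
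\[
\eta\define\frac{\min\{\Psi_K(h),1\}}{5000},\qquad d\define1+(nK)^2 .
\]
Write $x=(z,y)\in\real\times\real^{d-1}$, and let $\psi(r)=r^2/2$ for $r\le1$ and $\psi(r)=r-1/2$ for $r\ge1$. Every agent holds
\[
f(x)=\psi(\|x\|)-(1-\eta)z,\qquad F_i(x;\xi)=f(x)+\ip\xi y .
\]
The samples are independent and uniform on the standard basis vectors of $\real^{d-1}$ multiplied by $\pm\sigma$.

The function $f$ is convex and $1$-smooth, with minimizer $x^\star=(1-\eta,0)$. For $z\ge1$ we have $f(x)-f^\star\ge\eta(z-1)$. Take $x^0=(2-\eta,0)$. With probability at least $1/2$, the $nK$ samples of iterations $0,\dots,K-1$ use distinct coordinates. We work on this event, and fix any schedule in $\mathcal S$. It suffices to show that all iterates have first coordinate at least $3/2$, because then $f(\hat x)-f^\star\ge\eta/2$ on their convex hull.

\subsection*{Reduction to scalar recursions}
We show by induction that $z_k\define z_i^k$ and $Y_k\define\|y_i^k\|^2$ do not depend on $i$. Suppose this holds before time $k$, and put $c_l\define1/\max\{1,(z_l^2+Y_l)^{1/2}\}\in(0,1]$. For $l<k$, the stochastic gradient of agent $i$ is $(c_lz_l-1+\eta,\ c_ly_i^l+\xi_i^l)$. Its first coordinate is common to all agents, so it is also the first coordinate of every $g_i^l$. Thus
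\begin{equation}\label{zrec}
z_{l+1}=z_l-\alpha_l\eta+\alpha_l(1-c_lz_l).
\end{equation}
The remaining coordinates obey a linear recursion whose coefficients are polynomials in $W$. Hence
\[
y_i^k=\sum_{j<k}\sum_{i'=1}^n[\pi_{k,j}(W)]_{ii'}\,\xi_{i'}^j
\]
for some polynomials $\pi_{k,j}$. The samples are orthogonal, and $\pi_{k,j}(W)^2$ has a constant diagonal. Therefore $\|y_i^k\|^2$ has the common value
\begin{equation}\label{Y}
Y_k=\frac{\sigma^2}n\sum_{j<k}\sum_{i=1}^n\pi_{k,j}(\lambda_i)^2,
\end{equation}
which completes the induction.

Next, fix $1\le j<k$ with $\alpha_j>0$ and $\rho\in[0,1]$. Put $b=1-\rho$ and $\Gamma=\sum_{j<l<k}\alpha_l$. We claim that
\begin{equation}\label{impulse}
b(k-j-1)+\Gamma+\frac{b\Gamma}{\alpha_j}\le\frac14\quad\Longrightarrow\quad\pi_{k,j}(\rho)^2\ge\frac{\rho^4\alpha_j^2}4 .
\end{equation}
Indeed, by \eqref{rec} we have $\pi_{l,j}(\rho)=-\rho^2P_l$, where $P_{j+1}=\alpha_j$, $B_{j+1}=b$ and
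\[
P_{l+1}=(1-b)P_l-\alpha_l(\rho^2c_lP_l+B_l),\qquad B_{l+1}=\rho B_l-b\rho^2c_lP_l .
\]
Let $l\le k$, and suppose that all values of $P$ before index $l$ have modulus at most $2\alpha_j$. Then all values of $B$ up to index $l$ have modulus at most $b+2\alpha_jb(k-j-1)\le2b$. Consequently,
\[
|P_l-\alpha_j|\le2\alpha_j\big(b(k-j-1)+\Gamma\big)+2b\Gamma\le\frac{\alpha_j}2 .
\]
Induction on $l$ proves \eqref{impulse}.

\subsection*{The drift}
Suppose, for a contradiction, that $k_2\le K$ is the first index with $z_{k_2}<3/2$. Let $k_1<k_2$ be the last index with $z_{k_1}\ge2-\eta$. Since $c_lz_l\le1$, \eqref{zrec} shows that $z$ decreases by at most $\eta$ per step, so $z_{k_1+1}\ge7/4$.

On $I\define\{k_1+1,\dots,k_2-1\}$ we have $z_k\in[3/2,2]$, and therefore
\[
1-c_kz_k\ge1-(1+Y_k/4)^{-1/2}\ge\tfrac1{10}\min\{Y_k,1\}.
\]
Let $\Lambda\define\sum_{k\in I}\alpha_k$. Summing \eqref{zrec} over $I$ gives
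\begin{equation}\label{drift}
\eta\Lambda\ge\frac14+\frac1{10}\sum_{k\in I}\alpha_k\min\{Y_k,1\}.
\end{equation}
In particular, $\Lambda\ge1/(4\eta)>64$. Put $\bar\alpha\define\Lambda/(512K)\le1/512$. By the \emph{mass} of a set of indices we mean the sum of its stepsizes. We show that, after discarding from $I$ a set of mass at most $\Lambda/4+16$, all remaining indices satisfy
\begin{equation}\label{good}
Y_k\ge\frac{\bar\alpha\sigma^2h(\bar\alpha)}{128}.
\end{equation}

\emph{Case (a).} Discard the indices with $\alpha_k<\bar\alpha$, whose mass is at most $K\bar\alpha\le\Lambda/4$. For each $a=2^m\bar\alpha\le1$ with $m\ge0$, unimodality makes $\{k\in I:a\le\alpha_k<2a\}$ a union of at most two intervals. Discard the first $\ell\define\lceil\bar\alpha/a^2\rceil$ indices of each interval. Their total mass is at most $\sum_a4a(\bar\alpha/a^2+1)\le16$.

For a remaining index $k$, the preceding $\ell$ stepsizes lie in $[a,2a)$. For $k-\ell\le j<k$, the hypothesis of \eqref{impulse} then holds whenever $3(k-j-1)(a+b)\le1/4$. There are at least $\min\{\ell,1/(12(a+b))\}$ such $j$. Since $a\ge\bar\alpha$,
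\[
\sum_{j<k}\pi_{k,j}(\rho)^2\ge\frac{\rho^4a^2}4\min\Big\{\ell,\frac1{12(a+b)}\Big\}\ge\frac{\rho^4\bar\alpha^2}{48(\bar\alpha+b)} .
\]
By \eqref{Y} and \eqref{H}, this gives \eqref{good}.

\emph{Case (b).} Let $\ell\define\lfloor1/(32\bar\alpha)\rfloor\ge1/(64\bar\alpha)$. Discard $k$ if the indices $j$ with $\max\{1,k-\ell\}\le j<k$ have mass less than $1/16$. In any block of $\ell$ consecutive positive indices, the discarded ones have mass at most $1/16+1\le2$, as one sees by considering the last of them. The total discarded mass is thus at most $2(K/\ell+1)\le\Lambda/4+2$.

For a remaining index $k$, let $j_0\ge\max\{1,k-\ell\}$ be the largest index with $\sum_{j=j_0}^{k-1}\alpha_j\ge1/16$. Suppose $j_0\le j<k$ and $b\le\bar\alpha\le\alpha_j$. Then $\Gamma<1/16$ and $b(k-j-1)\le1/32$, so \eqref{impulse} applies. Moreover,
\[
\sum_{j_0\le j<k,\ \alpha_j\ge\bar\alpha}\alpha_j^2\ge\bar\alpha\Big(\frac1{16}-\ell\bar\alpha\Big)\ge\frac{\bar\alpha}{32}.
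\]
Keeping only the modes with $1-\lambda_i\le\bar\alpha$ in \eqref{Y} gives \eqref{good}.

In both cases the remaining indices have mass at least $\Lambda/2$. By \eqref{drift} and \eqref{good},
\[
20\eta\ge\min\Big\{\frac{\bar\alpha\sigma^2h(\bar\alpha)}{128},1\Big\}.
\]
Since $20\eta<1$, this forces $\bar\alpha\sigma^2h(\bar\alpha)\le2560\eta$. Also, $1/(\bar\alpha K)=512/\Lambda\le2048\eta$. Adding these bounds gives $\Psi_K(h)\le4608\eta<\Psi_K(h)$, a contradiction. Hence $z_k\ge3/2$ for all $k\le K$, and the theorem follows.

\end{document}
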